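\documentclass[floatfix,aps,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Number and organisation of approximate fixed points in Boolean networks\\
with random wiring and arbitrary rules}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Boolean networks of bounded in-degree whose wiring is random but
whose rules are arbitrary, and may be chosen after the wiring has been seen.
We assume only that inputs are drawn independently, from distributions whose
largest atom tends to zero. First we prove that, with high probability, every
network on such a wiring has, for every value of its external variables, a
state violating only a vanishing fraction of the equations. Its density of
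states agrees to exponential order with that of a network without feedback.
The entropy $(N-M)\ln2$ predicted by belief propagation for $M$ random rules
on $N$ variables thus holds, for approximate fixed points, for all rules at
once. Second we show that every solution of the belief-propagation equations
can be rounded to an approximate fixed point. This gives a discrete form of
Brouwer's theorem over any fixed finite alphabet. For uniformly random wiring,
a Boolean network has unboundedly many macroscopically separated approximate
fixed points exactly when these equations have an approximate solution that is
macroscopically mixed. As an application, every game with a bounded number of
actions, on any orientation of a sparse random graph, has a pure profile in
which almost all players play a best response.
\end{abstract}

\maketitle

\section{Introduction}

A cell keeps a stable identity because its genes regulate one another. In
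Kauffman's description \cite{Kauffman}, each gene is on or off, its value is a
Boolean function of the values of a few other genes, and a steady expression
pattern is a solution of the resulting equations. Experiments usually reveal
much more about the wiring than about the functions. Theory has filled this
gap by drawing the functions at random, independently of the wiring. Real
functions, however, have been selected to work on the wiring they have. It is
therefore natural to ask which properties of the steady states are forced by
the wiring, whatever the functions may be.

Without feedback the answer is simple. If $M$ of the $N$ variables are
regulated, each value of the $N-M$ external ones determines one fixed point,
and the entropy is $(N-M)\ln2$. With feedback this argument fails. A positive
loop can double the number of fixed points, and a negative loop can remove
them all. A sparse random wiring can have so many loops that a finite fraction
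of the variables must be deleted to cut them. One might expect that suitably
chosen functions could then make the network frustrated on an extensive scale,
like a spin glass.

Correale, Leone, Pagnani, Weigt and Zecchina \cite{CLPWZ} treated the
fixed-point equations as a constraint satisfaction problem; a parallel
approach is found in \cite{CJB}. Using belief propagation (BP), they predicted
that the entropy remains $(N-M)\ln2$ in the presence of feedback, for every
mixture of function types, and even in the phase where the fixed points split
into clusters. They pointed out that this prediction rests on an unproved
property of the messages: no information flows against the direction of
regulation.

Later work has concentrated on rules that are drawn independently of the
wiring. It includes finite-size corrections \cite{LPPZ}, the mean number of
fixed points on an arbitrary wiring \cite{MM}, and the first two moments in
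several sparse ensembles, with the full distribution in the frozen phase of
Kauffman's model \cite{MTBD}. Backhausz, Bordenave and Szegedy \cite{BBS} give
a general second-moment criterion for a prescribed local statistic to occur on
a random regular graph. For arbitrary rules, the classical bounds involve the
minimum number $f$ of variables needed to cut all loops. There are at most
$2^f$ fixed points per external condition \cite{Riis,Aracena}, and some state
violates at most $f$ equations. These bounds are weak when $f$ is proportional
to $N$. The worst case over linear rules on a random graph is studied in
\cite{GRW}. In game theory, pure equilibria have been studied for random
payoffs \cite{DDM}. They have also been obtained approximately, by rounding
mixed equilibria, when each player has a small influence on every other
\cite{Kalai,AS}. Here a single input can decide the value of a function.

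We prove that on a random wiring the BP entropy is correct \emph{for all rules
simultaneously}, provided that a vanishing fraction of the equations may be
violated. This proviso cannot be removed. In particular, no choice of rules
creates extensive frustration. We also show that the BP equations describe how
these approximate fixed points are organised.

The main difficulty is the existence statement. For one assignment of rules, a
second-moment bound combined with concentration gives a failure probability
$e^{-cN}$ with a small constant $c$. But there are $2^{2^KN}$ assignments of
$K$-input functions, so we need $e^{-CN}$ for \emph{every} $C$. We obtain this
by imposing the equations one at a time on $k$ replicas of the network, kept
close to a BP solution supplied by Brouwer's theorem. Conditioning the wiring
on an event of probability $e^{-CN}$ then costs an amount of free energy that
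is shared among the replicas, and so becomes negligible for large $k$.

In Sec.~\ref{sec:model} we define the model. Sec.~\ref{sec:number} determines
the density of states, and Sec.~\ref{sec:bp} relates approximate fixed points
to BP solutions. Other wirings and applications to games are treated in
Sec.~\ref{sec:appl}, and Sec.~\ref{sec:concl} lists open questions. Two
technical lemmas are proved in the appendices.

\section{The model}
\label{sec:model}

The variables are indexed by $V=\{1,\dots,N\}$ and take values in a finite
alphabet $\Sigma$ of size $q\ge2$. The Boolean case is $\Sigma=\{0,1\}$. A
\emph{wiring} gives each variable $v$ a list of inputs
$\partial v=(w_{v1},\dots,w_{vK})\in V^K$, with repetitions allowed. A
\emph{network} on this wiring is a family of rules $F_v:\Sigma^K\to\Sigma$,
and its equations are
\begin{equation}
x_v=F_v(x_{\partial v}).
\end{equation}
A rule may ignore some of its arguments, so $K$ is only an upper bound on the
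in-degree. We write $E(x)$ for the number of equations violated by the state
$x$. The Hamiltonian of \cite{CLPWZ} is $2E$.

A random wiring is \emph{$\theta$-diffuse} if the $KN$ inputs $w_{vi}$ are
independent and their laws $\sigma_{vi}$ satisfy
\begin{equation}
\sigma_{vi}(u)\le\theta\qquad\text{for all }v,i,u .
\end{equation}
We put $\sigma_v=\sigma_{v1}\otimes\dots\otimes\sigma_{vK}$. There are three
main examples.
\begin{itemize}
\item In the \emph{uniform wiring}, all $\sigma_{vi}$ are uniform and
$\theta=1/N$. This is the wiring of \cite{Kauffman,CLPWZ}, if external
variables are given lists that they do not use.
\item A scale-free wiring is obtained from $\sigma_{vi}(u)\propto u^{-a}$ with
$0<a<1$.
\item In a spatial or modular wiring, each variable chooses uniformly from its
own prescribed set of at least $1/\theta$ candidates. The size of these sets
need not grow with $N$.
\end{itemize}

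We call a property of the wiring \emph{overwhelmingly likely} if for every
$C>0$ there is $\theta>0$ such that every $\theta$-diffuse wiring has the
property with probability at least $1-e^{-CN}$. The number $\theta$ may depend
on $C$ and on the constants fixed in the statement, but not on $N$ or on the
laws $\sigma_{vi}$. Since $N\ge1/\theta$, we may always assume that $N$ is
large. A conjunction of finitely many overwhelmingly likely properties is
overwhelmingly likely.

It is convenient to allow noisy rules. A \emph{soft network} $g$ gives each $v$
a kernel $g_v(a|y)$, that is, a probability law for $a\in\Sigma$ for each
$y\in\Sigma^K$. For $\mathcal T\subset\Sigma^V$ put
\begin{equation}
W_g(x)=\prod_v g_v(x_v|x_{\partial v}),\qquad
Z_g(\mathcal T)=\sum_{x\in\mathcal T}W_g(x),\qquad Z_g=Z_g(\Sigma^V).
\end{equation}
Without loops one has $Z_g=1$. When the backward messages are unbiased, the BP
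equations reduce to equations for one law $p_v$ on $\Sigma$ per variable
\cite{CLPWZ}:
\begin{equation}
\label{eq:bp}
p_v(a)=\sum_{y\in\Sigma^K}g_v(a|y)\prod_{i=1}^Kp_{w_{vi}}(y_i).
\end{equation}
We refer to (\ref{eq:bp}) as the \emph{BP equations}. By Brouwer's theorem
they always have a solution. To compare a state with a family $p=(p_v)$, we
use a colouring $\chi:V\to\{1,\dots,r\}$ and define
\begin{equation}
\mathcal T(p,\chi,\eta)=\Big\{x:\ \Big|\sum_{v:\chi(v)=\ell}
\big(\one\{x_v=a\}-p_v(a)\big)\Big|\le\eta N\ \text{ for all }\ell,a\Big\}.
\end{equation}

Below, $H$ is the Shannon entropy, $D$ the relative entropy and $h$ the binary
entropy function, all in natural units. We use their standard properties
\cite{CT}: the chain rule, convexity, data processing, Pinsker's inequality,
and the bound
\begin{equation}
\label{eq:dv}
\EE_\rho\psi\le D(\rho\|\sigma)+\ln\EE_\sigma e^\psi .
\end{equation}

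\section{The number of approximate fixed points}
\label{sec:number}

Our first result says that the density of states does not depend on the rules.

\begin{theorem}
\label{thm:entropy}
Fix $K\ge1$ and $\eta>0$. The following property is overwhelmingly likely.
Choose any set $A\subset V$ of $M$ regulated variables, any Boolean rules
$(F_v)_{v\in A}$, and any values $\xi$ of the other variables. Let $n(j)$ be
the number of states that agree with $\xi$ outside $A$ and violate exactly $j$
of the $M$ equations. Then, for every $0\le j\le M$,
\begin{equation}
n(j)\le e^{\eta N}\binom Mj,\qquad
\max_{i:\,|i-j|\le\eta N}n(i)\ge e^{-\eta N}\binom Mj .
\end{equation}
\end{theorem}

In a network without loops, $n(j)=\binom Mj$ exactly. Taking $j=0$ in the
theorem shows that every external condition admits a state with
$E\le\eta N$. Summing over $\xi$ gives, for $\eta\le1/2$,
\begin{equation}
2^{N-M}\le\#\{x:E(x)\le\eta N\}\le2^{N-M}e^{(\eta+h(\eta))N}.
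\end{equation}
It also gives the free energy at every fixed inverse temperature $\beta$. As
$\theta\to0$, with high probability and uniformly over $A$ and the rules,
\begin{equation}
\ln\sum_xe^{-\beta E(x)}=(N-M)\ln2+M\ln(1+e^{-\beta})+o(N).
\end{equation}
Theorem~\ref{thm:entropy} follows from a statement about soft networks.

\begin{theorem}
\label{thm:soft}
Fix $K$, $\Sigma$, $r$ and $\eps,\eta>0$. The following properties are
overwhelmingly likely.
\begin{itemize}
\item[(a)] Every soft network satisfies $Z_g\le e^{\eta N}$.
\item[(b)] For every soft network with all entries at least $\eps$, every
solution $p$ of its BP equations, and every colouring $\chi$ with $r$ colours,
$Z_g(\mathcal T(p,\chi,\eta))\ge e^{-\eta N}$.
\end{itemize}
\end{theorem}

The solution $p$ need not be unique or stable under iteration.

\subsection{The upper bound}

Let $B$ be a finite alphabet. For $x\in B^V$, let $\sigma_{vi}[x]$ be the law
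of $x_u$ when $u\sim\sigma_{vi}$. These laws take few essentially different
values as $x$ varies, a low-complexity property in the spirit of \cite{CD}.

\begin{lemma}
\label{lem:net}
Fix $K$, $B$ and $\delta>0$. If $\theta$ is small enough, there is a set
$\mathcal X\subset B^V$ of size at most $e^{\delta N}$ such that every
$x\in B^V$ has a representative $x'\in\mathcal X$ with
$\sum_{v,i}\|\sigma_{vi}[x]-\sigma_{vi}[x']\|_1\le\delta N$.
\end{lemma}

The proof is in App.~\ref{app:net}.

\begin{proof}[Proof of Theorem~\ref{thm:soft}(a)]
By mixing with the uniform law and rounding, we find a finite set
$\mathcal G_0$ of kernels, with all entries at least some $a_0>0$, such that
every kernel is entrywise at most $e^{\eta/2}$ times a member of
$\mathcal G_0$. It suffices to prove $Z_g\le e^{\eta N/2}$ for all
$g\in\mathcal G_0^V$.

Fix such a $g$ and an integer $m$. Put $B=\Sigma^m$, and let
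$g_v^{\otimes m}$ act independently on the $m$ coordinates. Since the inputs
are independent,
\[
\EE Z_g^m=\sum_{x\in B^V}\prod_v\bar G_v(x_v|x),\qquad
\bar G_v(b|x)=\sum_{y\in B^K}g_v^{\otimes m}(b|y)\prod_i\sigma_{vi}[x](y_i).
\]
Each $\bar G_v(\cdot|x)$ is a probability law with atoms at least $a_0^m$. Hence
\[
\bar G_v(b|x)\le\bar G_v(b|x')
\exp\Big(a_0^{-m}\sum_i\|\sigma_{vi}[x]-\sigma_{vi}[x']\|_1\Big).
\]
Lemma~\ref{lem:net} with $\delta=a_0^m/2$ now gives
\[
\EE Z_g^m\le e^{N/2}\sum_{x'\in\mathcal X}\ \sum_{x\in B^V}\prod_v\bar G_v(x_v|x')
=e^{N/2}|\mathcal X|\le e^N .
\]
By Markov's inequality, the probability that $Z_g>e^{\eta N/2}$ for some
$g\in\mathcal G_0^V$ is at most $|\mathcal G_0|^Ne^{N-m\eta N/2}$. This is at
most $e^{-CN}$ if $m$ is chosen large enough.
\end{proof}

Part (a) has an entropic form. For any random state $X\in\Sigma^V$, let $g_v$ be
the conditional law of $X_v$ given $X_{\partial v}$. Jensen's inequality gives
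$\ln Z_g\ge H(X)+\EE\ln W_g(X)$. On a wiring with property (a), \emph{every}
random state therefore satisfies
\begin{equation}
\label{eq:entropy}
H(X)\le\sum_vH(X_v|X_{\partial v})+\eta N .
\end{equation}

\subsection{The lower bound: reduction to a replicated system}
\label{sec:setup}

We turn to Theorem~\ref{thm:soft}(b). We may assume $\eta\le1$ and
$\eps\le1/q$. Fix $C$ and set
\begin{equation}
\label{eq:constants}
\Lambda=2\eps^{-3(K+1)},\qquad s=\frac{\eta}{8\ln(1/\eps)},\qquad
\gamma=\frac{\eta\,e^{-\Lambda/s}}{8\Lambda(K+2)} .
\end{equation}
Three more constants, $k$, $L$ and $\theta$, will be chosen in this order.

\emph{Discretisation.} If the entries of $g$ are at least $\eps$, so are those
of every BP solution. Choose finite sets $\mathcal G$ of kernels and
$\mathcal P$ of laws on $\Sigma$, all with entries at least $\eps$, such that
every kernel or law with entries at least $\eps$ is entrywise within a factor
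$e^{\pm\gamma}$ of a member. A \emph{design} is a triple
$(g,p,\chi)\in\mathcal G^V\times\mathcal P^V\times\{1,\dots,r\}^V$. We say that a
list $u\in V^K$ \emph{fits} the design at $v$ if
\begin{equation}
\label{eq:fit}
\sum_yg_v(a|y)\prod_ip_{u_i}(y_i)\ge e^{-(K+2)\gamma}p_v(a)
\qquad\text{for all }a .
\end{equation}
Let $\mathcal F$ be the event that $\partial v$ fits at $v$ for every $v$, and
that nevertheless
\[
Z_g(\mathcal T)<e^{-\eta N/2},\qquad\mathcal T:=\mathcal T(p,\chi,\eta/2).
\]

Suppose that a triple $(g^\circ,p^\circ,\chi)$ violates (b), and round it to a
design $(g,p,\chi)$. Every list $\partial v$ then fits. Since
$\gamma\le\eta/4$, we also have $\mathcal T\subset\mathcal T(p^\circ,\chi,\eta)$
and $W_g\le e^{\eta N/4}W_{g^\circ}$. So $\mathcal F$ occurs for this design. By a
union bound, it suffices to prove for each fixed design that
\[
\PP(\mathcal F)\le e^{-C_1N},\qquad C_1=C+\ln(r|\mathcal G||\mathcal P|).
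\]
From now on we fix a design and assume, for a contradiction, that
$\PP(\mathcal F)>e^{-C_1N}$. Note that $C_1$ does not depend on $k$.

\emph{Replicas.} Put $B=\Sigma^k$, $G_v=g_v^{\otimes k}$ and
$\pi_v=p_v^{\otimes k}$. A configuration $X\in B^V$ consists of $k$ states, the
replicas. (Constrained replicas were used by Subag \cite{Subag} to improve
concentration in spin glasses.) Call $v$ \emph{regular} in $X$ if
\begin{equation}
\label{eq:regular}
\sigma_{vi}\{u:\ p_u=c,\ X_u=b\}\le2\,c^{\otimes k}(b)
\qquad\text{for all }i\le K,\ c\in\mathcal P,\ b\in B .
\end{equation}
Let $\mathcal S$ be the set of configurations in which every replica belongs to
$\mathcal T$ and at most $N/k$ variables are irregular. This set does not depend
on the realisation of the wiring.

Under the product law $\Pi=\bigotimes_v\pi_v$, the left-hand side of
(\ref{eq:regular}) has mean at most $c^{\otimes k}(b)$ and variance at most
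$\theta$. By Chebyshev's inequality, $v$ is irregular with probability at most
$K|\mathcal P|q^k\eps^{-2k}\theta$. Similarly, a given replica lies outside
$\mathcal T$ with probability at most $4rq/(\eta^2N)$. Once $k$ is fixed, we can
therefore take $\theta$ so small that
\begin{equation}
\label{eq:Z0}
\Pi(\mathcal S)\ge1/2 .
\end{equation}

\emph{Probes.} Choose $L$ such that $\eps^{-2k}\sqrt{2k\ln q/L}\le1$. For each
$v$, draw $L$ further lists from $\sigma_v$, independently of everything else.
We call them the \emph{probes} of $v$. For a random configuration $X$ of law
$\mu$, let $X_{{\rm pr}(v)}$ denote its values on these lists, and put
\begin{equation}
\label{eq:Dv}
D_v(\mu)=-\EE_\mu\ln\pi_v(X_v)-\EE_{\rm probes}H\big(X_v|X_{{\rm pr}(v)}\big)\ge0 .
\end{equation}
This is the mean relative entropy, with respect to $\pi_v$, of the conditional
law of $X_v$ given the probed values. It measures the bias of $v$.

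\subsection{Adding one equation}

The cost of imposing the equation at $v$ will be bounded linearly in the bias,
with a coefficient independent of $k$. This uses an entropic form of reverse
hypercontractivity, cf.~\cite{MOS}, which is proved in App.~\ref{app:coupling}.

\begin{lemma}
\label{lem:coupling}
Let $P(y,a)=\alpha(y)g(a|y)$ be a law on a finite set $\mathcal Y\times\Sigma$, with
all atoms at least $a_0>0$ and with second marginal $\alpha'$. Let $\lambda$ be a
law on $\mathcal Y^k$, and let $\nu,\pi$ be laws on $\Sigma^k$ with $\pi>0$. Then
\begin{equation}
\sum_y\lambda(y)\ln\sum_bg^{\otimes k}(b|y)\frac{\nu(b)}{\pi(b)}\ \ge\
-2a_0^{-3}\Big[D(\lambda\|\alpha^{\otimes k})+D(\nu\|\alpha'^{\otimes k})\Big].
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:step}
Let $\mu$ be a law on $B^V$, and let $\rho$ be a law on $V^K$ supported on lists
that fit at $v$. Put $\kappa=D(\rho\|\sigma_v)$,
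$b_v=\mu(v\text{ is irregular})$ and
$J(u)=\EE_\mu[G_v(X_v|X_u)/\pi_v(X_v)]$. Then
\begin{equation}
-\EE_{u\sim\rho}\ln J(u)\le(1+\Lambda)\kappa+\ln2
+\Lambda\Big[D_v(\mu)+K\ln(2|\mathcal P|)+(K+2)\gamma k+Kk\,b_v\ln(1/\eps)\Big].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling $v$ from its inputs.} We use the pinning argument of
\cite{Montanari,RT}. Let $u^1,\dots,u^L$ be the probes of $v$. By the chain rule
for mutual information,
\[
\sum_{j=0}^{L-1}\EE_{\rm probes}\,I(X_v;X_{u^{j+1}}|X_{u^1},\dots,X_{u^j})\le k\ln q .
\]
Fix $j$ whose term is at most $k\ln q/L$. Let $\Omega$ consist of the first $j$
probes and the values of $X$ on them. Then $\iota(u)=I(X_v;X_u|\Omega)$ satisfies
$\EE_{u\sim\sigma_v}\iota(u)\le k\ln q/L$.

Let $\nu^\Omega$ and $\lambda^\Omega_u$ be the conditional laws of $X_v$ and
$X_u$ given $\Omega$. Define
\[
\phi^\Omega(y)=\sum_bG_v(b|y)\frac{\nu^\Omega(b)}{\pi_v(b)},\qquad
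J'(u)=\EE_\Omega\sum_y\lambda_u^\Omega(y)\phi^\Omega(y).
\]
Thus $J'$ is the value that $J$ would have if $X_v$ and $X_u$ were independent
given $\Omega$. The ratio $G_v/\pi_v$ lies in $[\eps^k,\eps^{-k}]$, so Pinsker's
inequality gives
\[
J'(u)/J(u)\le1+\eps^{-2k}\sqrt{2\iota(u)} .
\]
By the choice of $L$, the mean of the right-hand side under $\sigma_v$ is at most
$2$. Applying (\ref{eq:dv}) to $\psi=\ln(J'/J)$, we obtain
\begin{equation}
\label{eq:s1}
\EE_\rho\ln J\ge\EE_\rho\ln J'-\kappa-\ln2 .
\end{equation}

\emph{Step 2: the decoupled cost.} Let $u\sim\rho$ be independent of
$(X,\Omega)$, and call $c=(p_{u_1},\dots,p_{u_K})\in\mathcal P^K$ its type. Put
$\alpha_c=c_1\otimes\dots\otimes c_K$. Let $\lambda_c^\Omega$ be the law of $X_u$
given $\Omega$ and the type, viewed as a law on $(\Sigma^K)^k$. By Jensen's
inequality,
\[
\EE_\rho\ln J'\ge\EE_{\Omega,c}\sum_y\lambda_c^\Omega(y)\ln\phi^\Omega(y).
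\]
We apply Lemma~\ref{lem:coupling} with $\alpha=\alpha_c$, $g=g_v$ and
$a_0=\eps^{K+1}$. By (\ref{eq:fit}), $\alpha'\ge e^{-(K+2)\gamma}p_v$, and so
$D(\nu\|\alpha'^{\otimes k})\le D(\nu\|\pi_v)+(K+2)\gamma k$ for every $\nu$. Also
$\EE_\Omega D(\nu^\Omega\|\pi_v)\le D_v(\mu)$, because conditioning on the
remaining probes can only increase this mean. Hence
\begin{equation}
\label{eq:s2}
\EE_\rho\ln J'\ge-\Lambda\Big[\EE_{\Omega,c}D(\lambda_c^\Omega\|\alpha_c^{\otimes k})
+D_v(\mu)+(K+2)\gamma k\Big].
\end{equation}

\emph{Step 3: the law of the inputs.} For a fixed configuration $X$, let
$\lambda_c^X$ be the law of $X_u$ given the type. Then $\lambda_c^\Omega$ is the
conditional mean of $\lambda^X_c$ given $\Omega$. By convexity, the first term in
the bracket of (\ref{eq:s2}) is at most
$\EE_\mu\EE_cD(\lambda_c^X\|\alpha_c^{\otimes k})$.

Let $\rho^X$ and $\sigma^X$ be the laws of the pair $(c,X_u)$ under $u\sim\rho$ and
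$u\sim\sigma_v$. Then
\[
\EE_cD(\lambda_c^X\|\alpha_c^{\otimes k})=D(\rho^X\|\sigma^X)+H(c)
+\sum_{c,y}\rho^X(c,y)\ln\frac{\sigma^X(c,y)}{\alpha_c^{\otimes k}(y)} .
\]
The first term is at most $\kappa$ by data processing, and the second is at most
$K\ln|\mathcal P|$. The ratio in the third is at most $2^K$ if $v$ is regular in
$X$, and at most $\eps^{-Kk}$ in any case. Therefore
\begin{equation}
\label{eq:s3}
\EE_{\Omega,c}D(\lambda_c^\Omega\|\alpha_c^{\otimes k})\le
\kappa+K\ln(2|\mathcal P|)+Kk\,b_v\ln(1/\eps).
\end{equation}
Combining (\ref{eq:s1})--(\ref{eq:s3}) proves the lemma.
\end{proof}

\subsection{Adding all equations}

We now condition the wiring on $\mathcal F$. Let $v_1,\dots,v_N$ be an independent
uniformly random ordering of $V$, and put $U_t=\{v_1,\dots,v_t\}$. In this
subsection, $\EE$ refers to the conditioned wiring and the ordering. Define
\begin{equation}
\mu_t(X)=\frac{\one\{X\in\mathcal S\}}{Z_t}
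\prod_{v\in U_t}G_v(X_v|X_{\partial v})\prod_{v\notin U_t}\pi_v(X_v),
\end{equation}
where $Z_t$ is the normalisation. In $\mu_t$, the variables outside $U_t$ play the
role of external inputs. We have $Z_0\ge1/2$ by (\ref{eq:Z0}). Since every replica
is confined to $\mathcal T$, the definition of $\mathcal F$ gives
\begin{equation}
\label{eq:ZN}
Z_N\le Z_g(\mathcal T)^k<e^{-\eta kN/2}.
\end{equation}
We shall contradict this by bounding $\Phi_t=2N-\EE\ln Z_t$.

\emph{The total bias is small.} Before conditioning, the wiring and the probes
together form a $\theta$-diffuse wiring with $K(L+1)$ inputs per variable. Apply
part (a) to it, with alphabet $B$, tolerance $1$ and constant $C_1+k\ln q$. This
imposes our last condition on $\theta$. By (\ref{eq:entropy}), except on an event
of conditional probability at most $e^{-kN\ln q}$, every random configuration
satisfies
\[
H(X)\le\sum_vH\big(X_v|X_{\partial v},X_{{\rm pr}(v)}\big)+N .
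\]
On the exceptional event the same bound holds with $kN\ln q$ in place of the last
term. The mean of the error term is thus at most $2N$.

Apply this inequality to $X\sim\mu_t$, and use the identity
\[
\ln Z_t=H(X)+\sum_{v\in U_t}\EE_{\mu_t}\ln G_v(X_v|X_{\partial v})
+\sum_{v\notin U_t}\EE_{\mu_t}\ln\pi_v(X_v).
\]
For $v\in U_t$ we drop the probes from the conditioning and use
$H(X_v|X_{\partial v})+\EE_{\mu_t}\ln G_v\le0$. For $v\notin U_t$ we drop
$X_{\partial v}$. The probes are independent of $\mu_t$, so averaging gives
\begin{equation}
\label{eq:bias}
0\le\EE\sum_{v\notin U_t}D_v(\mu_t)\le\Phi_t .
\end{equation}
The external variables can thus be biased only to the extent that free energy has
already been lost. This estimate takes the place of the assumption, made in
\cite{CLPWZ}, that backward messages are unbiased.

\emph{The recursion.} Condition on $v_1,\dots,v_{t+1}$ and on the lists of the
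variables in $U_t$. These data determine $\mu_t$. Let $\rho$ be the conditional law
of $\partial v_{t+1}$, which is supported on lists that fit. Put
$\bar\kappa_t=\EE D(\rho\|\sigma_{v_{t+1}})$. The unconditioned lists are
independent, so the chain rule gives
\begin{equation}
\label{eq:budget}
\sum_{t=0}^{N-1}\bar\kappa_t=-\ln\PP(\mathcal F)\le C_1N .
\end{equation}
The ratio $Z_{t+1}/Z_t$ is the quantity $J(\partial v_{t+1})$ of
Lemma~\ref{lem:step}, with $\mu=\mu_t$. Given $\mu_t$ and $U_t$, the variable
$v_{t+1}$ is uniform outside $U_t$. We average the lemma over this choice, using
(\ref{eq:bias}) and the bound $\sum_vb_v\le N/k$, which holds because $\mu_t$ is
supported on $\mathcal S$. For $t<(1-s)N$ the result is
\begin{equation}
\Phi_{t+1}\le\Big(1+\frac{\Lambda}{sN}\Big)\Phi_t+(1+\Lambda)\bar\kappa_t
+C_2+\Lambda(K+2)\gamma k ,
\end{equation}
where $C_2=\ln2+\Lambda K\ln(2|\mathcal P|)+\Lambda Ks^{-1}\ln(1/\eps)$.

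We iterate from $\Phi_0\le3N$ up to $t=\lceil(1-s)N\rceil$, using
(\ref{eq:budget}). At most $sN$ steps remain, and in each of them
$Z_{t+1}/Z_t\ge\eps^k$. Therefore
\begin{equation}
\frac{\Phi_N}{N}\le e^{\Lambda/s}\big[3+(1+\Lambda)C_1+C_2\big]
+e^{\Lambda/s}\Lambda(K+2)\gamma k+sk\ln(1/\eps).
\end{equation}
By (\ref{eq:constants}), each of the last two terms equals $\eta k/8$. The first
term does not depend on $k$, and we choose $k$ so that it is at most $\eta k/8$.
Then $-\EE\ln Z_N\le3\eta kN/8$, which contradicts (\ref{eq:ZN}). This completes
the proof of Theorem~\ref{thm:soft}. \qed

\subsection{From soft networks to the density of states}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The case $M=0$ is trivial. Choose $\eps<1/4$ with $2\eps\le\eta$ and
$h(2\eps)+\eps^2\le\eta/2$. Apply Theorem~\ref{thm:soft} with tolerance
$\eta'=\eps^2/2$.

Substitute the values $\xi$ into the rules. For $t\in[0,1]$, let each variable in
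$A$ disobey its rule with probability $t$, and give the other variables the uniform
kernel. This soft network has
\[
Z_g=\sum_in(i)\,t^i(1-t)^{M-i}.
\]
Part (a) with $t=j/M$ gives $n(j)\le e^{\eta'N+Mh(j/M)}$. Since
$e^{Mh(j/M)}\le(M+1)\binom Mj$, the upper bound follows for large $N$.

For the lower bound, let $t$ be the point of $[\eps,1-\eps]$ nearest to $j/M$. The
BP equations have a solution, so part (b) gives $Z_g\ge e^{-\eta'N}$. By the bound
just proved and Pinsker's inequality, a term with $|i-tM|>\eps N$ is at most
\[
e^{\eta'N-2(i-tM)^2/M}\le e^{-3\eta'N}.
\]
For large $N$, some term with $|i-tM|\le\eps N$ is therefore at least
$e^{-\eta'N}/(2N+2)$. For this term $|i-j|\le2\eps N$, and
\[
t^i(1-t)^{M-i}\le\binom Mi^{-1},\qquad
\binom Mj\le\binom Mi\binom M{|i-j|}\le\binom Mi e^{h(2\eps)N}.
\]
Hence $n(i)\ge e^{-\eta N}\binom Mj$.
\end{proof}

\section{Belief propagation and the organisation of approximate fixed points}
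\label{sec:bp}

We return to deterministic rules, now over any finite alphabet. An external
condition is included by giving the external variables constant rules. For a family
$p=(p_v)$ of laws on $\Sigma$, let $F_v(p)$ be the law of $F_v(Y_1,\dots,Y_K)$, where
the $Y_i\sim p_{w_{vi}}$ are independent. The \emph{residual}
\begin{equation}
R(p)=\sum_v\|p_v-F_v(p)\|_{\rm TV}
\end{equation}
vanishes exactly when $p$ solves the BP equations of $F$.

\subsection{Rounding BP solutions}

Sampling each variable independently from a BP solution does not in general give an
approximate fixed point. If all rules are balanced and $p$ is uniform, for example,
the sample violates about half of the Boolean equations. A good rounding exists
nonetheless.

\begin{theorem}
\label{thm:round}
Fix $K$, $\Sigma$, $r$ and $\eta>0$. The following property is overwhelmingly
likely. For every network $F$, every family of laws $p$ and every colouring $\chi$
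with $r$ colours, there is a state $x\in\mathcal T(p,\chi,\eta)$ with
\begin{equation}
E(x)\le R(p)+\eta N .
\end{equation}
In particular, every network has a state violating at most $\eta N$ equations.
\end{theorem}

\begin{proof}
We construct a soft network with positive entries and an exact BP solution close to
$p$. Let $\delta=\eta/(K+8+rq^2)$, assuming $\eta\le1$. Put
\[
p'_v=(1-\delta)p_v+\delta/q,\qquad\lambda_v=(1-\delta)F_v(p')+\delta/q .
\]
Then $\|\lambda_v-p'_v\|_{\rm TV}\le\|F_v(p)-p_v\|_{\rm TV}+(K+2)\delta$. Let $P_v$ be
the mixture of an optimal coupling of $\lambda_v$ and $p'_v$, with weight $1-\delta$,
and of $\lambda_v\otimes p'_v$, with weight $\delta$. It satisfies
\begin{equation}
\label{eq:offdiag}
\sum_vP_v\{(z,a):z\ne a\}\le R(p)+(K+3)\delta N .
\end{equation}

Use the alphabet $\Sigma^2$ and write a state as $(z_v,x_v)_{v\in V}$. Define kernels
that read only the second coordinates $y\in\Sigma^K$ of their inputs:
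\[
g_v(z,a|y)=\Big[(1-\delta)\one\{z=F_v(y)\}+\frac\delta q\Big]\frac{P_v(z,a)}{\lambda_v(z)} .
\]
All entries are at least $\delta^3/q^2$, and $P=(P_v)$ solves the BP equations of $g$.
Theorem~\ref{thm:soft}(b), with tolerance $\delta$, gives
$Z_g(\mathcal T(P,\chi,\delta))\ge e^{-\delta N}$.

Let $E'$ count the variables with $z_v\ne F_v(x_{\partial v})$. If we multiply $g_v$ by
$\exp(\one\{z\ne F_v(y)\})$, its total mass is at most $e^{2\delta}$ for each $y$. After
normalising, part (a) gives $\sum W_g\,e^{E'}\le e^{3\delta N}$. The states with
$E'>5\delta N$ therefore have total weight at most $e^{-2\delta N}$.

Hence some state $(z,x)\in\mathcal T(P,\chi,\delta)$ has $E'\le5\delta N$. By
(\ref{eq:offdiag}), it has $z_v\ne x_v$ for at most $R(p)+(K+3+rq^2)\delta N$ variables.
So $E(x)\le R(p)+\eta N$. Moreover
$x\in\mathcal T(p,\chi,(q+1)\delta)\subset\mathcal T(p,\chi,\eta)$. The last assertion
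follows because Brouwer's theorem provides $p$ with $R(p)=0$.
\end{proof}

\subsection{A criterion for multistability}

For Boolean variables put
\begin{equation}
d(p)=\frac1N\sum_v2p_v(0)p_v(1).
\end{equation}
This is the mean normalised Hamming distance between two independent samples from $p$.
It vanishes only if $p$ is a single state.

\begin{theorem}
\label{thm:multi}
Fix $K$ and $\eta>0$, and consider Boolean networks.
\begin{itemize}
\item[(a)] For every fixed $m$, the following is overwhelmingly likely. For every $F$ and
every $p$, there are $m$ states with $E\le mR(p)+\eta N$ whose pairwise Hamming distances
are all within $\eta N$ of $d(p)N$.
\item[(b)] For every $C$ there are $n$ and $\tau>0$ such that, for large $N$, the uniform
wiring has the following property with probability at least $1-e^{-CN}$. Whenever a
network has $n$ states with $E\le\tau N$ at pairwise distance at least $\delta N$, it has a
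family $p$ with $R(p)\le\eta N$ and $d(p)\ge\delta-\eta$.
\end{itemize}
\end{theorem}

By the Borel--Cantelli lemma and a diagonal argument, the following holds almost surely
for every sequence of Boolean networks on uniform wirings. There are $m_N\to\infty$ states
with $E=o(N)$, at pairwise distance at least $(\delta-o(1))N$, if and only if there are
families $p$ with $R(p)=o(N)$ and $d(p)\ge\delta-o(1)$.

\begin{proof}
(a) Regard $m$ copies of $F$ as one network over $\{0,1\}^m$. The family
$(p_v^{\otimes m})$ has residual at most $mR(p)$. Apply Theorem~\ref{thm:round} to it, with
one colour and tolerance $2^{-m}\eta$.

(b) Put $C'=C+(2^K+2)\ln2$ and $\zeta=2(C'+\ln4)/\eta$. Choose $m\ge2/\eta$ such that
$e^\zeta K/\sqrt m\le1$, and put $\tau=1/m^2$.

Write $m$ states $x^1,\dots,x^m$ as a configuration $X\in(\{0,1\}^m)^V$. Let $\bar x$ be
their mean, and let $\Gamma_{ij}=\langle x^i-\bar x,x^j-\bar x\rangle/N$. Call $X$
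\emph{balanced} if $\|\Gamma\|_{\rm op}\le1$. This depends only on the empirical law of the
symbols $X_v$.

By Ramsey's theorem, for a suitable $n$, any $n$ states include $m$ whose normalised
distances all lie in an interval $[d_0,d_0+1/m]$ with $0\le d_0\le1$. Such $m$ states are
balanced. Indeed, their distance matrix is $d_0(\one\one^T-I)+Q$ with
$\|Q\|_{\rm op}\le1$. With $\mathsf P=I-\one\one^T/m$, this gives
$\Gamma=(d_0\mathsf P-\mathsf PQ\mathsf P)/2$.

Extend $F_v$ multilinearly to $[0,1]^K$. For $y_1,\dots,y_K\in\{0,1\}^m$, with means
$\bar y_i$, put
\[
\Delta_v(y)=\Big|\frac1m\sum_{j=1}^mF_v(y_1^j,\dots,y_K^j)-F_v(\bar y_1,\dots,\bar y_K)\Big|\le1 .
\]
Replace the arguments by their means one at a time. The difference becomes a sum of $K$
terms of the form $m^{-1}\sum_jc_j(y_i^j-\bar y_i)$, where the $c_j\in[-1,1]$ do not depend
on $y_i$. Suppose that the $y_i$ are drawn independently from the empirical law of a
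balanced configuration. Given the other arguments, such a term has mean square
$c^T\Gamma c/m^2\le1/m$. Hence
\begin{equation}
\label{eq:Delta}
\EE e^{\zeta\Delta_v}\le1+e^\zeta\,\EE\Delta_v\le1+e^\zeta K/\sqrt m\le2 .
\end{equation}

Let $G_v(b|y)=\frac12\one\{b=F_v(y)\}+2^{-m-1}$, with $F_v$ applied to each of the $m$
coordinates. Put
\[
Y_F=\sum_{X\ {\rm balanced}}\ \prod_vG_v(X_v|X_{\partial v})\,e^{\zeta\Delta_v(X_{\partial v})}.
\]
Fix one of the at most $(N+1)^{2^m}$ empirical laws. For a balanced $X$ with this law, the
mean of the product over the wiring is $\prod_v\psi_v(X_v)$. The functions $\psi_v$ depend on
$X$ only through the empirical law, and $\sum_b\psi_v(b)\le2$ by (\ref{eq:Delta}). Thus
$\EE Y_F\le(N+1)^{2^m}2^N\le4^N$ for large $N$. By Markov's inequality and a union bound, with
probability at least $1-e^{-CN}$ all $2^{2^KN}$ networks satisfy $Y_F\le e^{C'N}$.

On this event, take a balanced $m$-tuple among the given $n$ states. At most $N/m$ equations
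are violated by at least one of its members, so $\prod_vG_v\ge4^{-N}$. It follows that
$\sum_v\Delta_v(X_{\partial v})\le(C'+\ln4)N/\zeta=\eta N/2$. Set $p_v(1)=\bar x_v$. Then
$R(p)\le\sum_v\Delta_v+\tau N\le\eta N$. Finally, $d(p)$ is the average of all $m^2$ normalised
distances, which is at least $\delta(1-1/m)\ge\delta-\eta$.
\end{proof}

\section{Applications to other networks}
\label{sec:appl}

\subsection{Beyond independent inputs}

Since $C$ is arbitrary, the theorems survive conditioning on any event of probability at least
$e^{-C_0N}$, with $C_0$ fixed. In the uniform wiring we may therefore forbid repeated inputs and
self-regulation.

We may also prescribe the out-degrees $d_u$, with $\sum_ud_u=KN$ and $\max_ud_u=o(N)$. Take
$\sigma_{vi}(u)=d_u/(KN)$. The probability of obtaining exactly these degrees is
\[
\frac{(KN)!}{(KN)^{KN}}\prod_u\frac{d_u^{d_u}}{d_u!}\ge e^{-KN},
\]
and the conditioned wiring is the directed configuration model. Theorems~\ref{thm:entropy},
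\ref{thm:soft}, \ref{thm:round} and \ref{thm:multi}(a) thus hold for random regular digraphs, and
for every such out-degree sequence, however heavy its tail.

\subsection{Games and kernels on sparse random graphs}

Even the directions of the links can be chosen after the graph has been drawn.

\begin{corollary}
Fix $c,\eta>0$ and a finite alphabet. Consider the random multigraph on $V$ with
$\lfloor cN\rfloor$ edges whose endpoints are independent and uniform. With probability tending to
one, for every orientation of the edges and every choice of rules $F_v$ depending on the
in-neighbours of $v$, some state violates at most $\eta N$ equations.
\end{corollary}

\begin{proof}
Specify for each edge whether its first or its second endpoint is the head. There are at most
$2^{cN}$ specifications. For a fixed one, and given the heads, the tails are independent and uniform.
Put $K=\lceil2c/\eta\rceil$. At most $\eta N/2$ vertices have in-degree above $K$. Discard their
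incoming edges and give them constant rules. Complete all lists to length $K$ with independent
uniform inputs, which the rules ignore. Now apply Theorem~\ref{thm:round} with tolerance $\eta/2$ and
$C=1+c\ln2$, and take a union bound over the specifications.
\end{proof}

Consider any game on such an oriented graph, with a bounded number of actions, in which each payoff
depends on the player's own action and on those of the in-neighbours. Let $F_v$ select a best
response. The corollary gives a pure profile in which all but $\eta N$ players play an exact best
response. No bound on the influence of one player on another is needed. Taking for $F_v$ the negated
OR gives an approximate kernel in every orientation: a set that contains $v$ exactly when it contains
no in-neighbour of $v$, with at most $\eta N$ exceptions.

\subsection{The role of the hypotheses}

Exact fixed points cannot be guaranteed. Every wiring with $K\ge1$ contains a directed cycle, and
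copying along that cycle with one negation leaves no solution. Some assumption on the wiring is also
needed. If there are $cN$ disjoint cycles, as happens when a finite fraction of the variables form
reciprocal pairs, the same construction forces $cN$ violations.

On the other hand, the theorems are not explained by a shortage of feedback. Take the uniform wiring
with $K\ge2$. Suppose that deleting $\delta^2N$ variables cuts all loops, and take the first $\delta N$
of the remaining variables in a topological order. All their inputs lie among themselves or the deleted
variables. Up to integer parts, the probability that two such sets exist is at most
\[
\binom N{\delta^2N}\binom N{\delta N}(2\delta)^{K\delta N}
=\exp\big(-N[(K-1)\delta\ln(1/\delta)+O(\delta)]\big).
\]
This tends to zero for small $\delta$. The feedback vertex number is thus proportional to $N$. Yet by
Theorem~\ref{thm:soft}(a), the logarithm of the largest number of fixed points over a fixed alphabet,
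which is the guessing number \cite{Riis} up to normalisation, is $o(N)$.

\section{Conclusion and outlook}
\label{sec:concl}

We have studied networks of bounded in-degree on a diffuse random wiring, without any assumption on the
rules. With high probability, the following statements hold for all rules at once.
\begin{itemize}
\item Every external condition admits an approximate fixed point. To exponential order, the density of
states and the free energy of a Boolean network are those of a network without loops.
\item Every solution of the BP equations, stable or not, describes the statistics of an approximate
fixed point.
\item On the uniform wiring, a Boolean network has unboundedly many macroscopically separated
approximate fixed points exactly when the BP equations have a macroscopically mixed approximate solution.
\end{itemize}

Several questions remain open. Our proof gives an extremely weak dependence of $\theta$ on $\eta$, and it
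would be interesting to know the true worst-case number of violated equations on the uniform wiring. The
proof is also not constructive. It says nothing about whether an algorithm, or a biological dynamics, can
reach the states whose existence it establishes.

Finally, BP is usually justified by the absence of short cycles rather than by randomness. Does
Theorem~\ref{thm:round} hold for every wiring of bounded degree and large undirected girth? Apply it to
the negated OR, on an orientation of a $d$-regular graph with all in-degrees $d/2$, and with the constant
BP solution. A positive answer would then give independent sets of density $(2-o(1))\ln d/d$, for large
even $d$, in all such graphs of sufficiently large girth. This is twice Shearer's classical bound
\cite{Shearer}.

\appendix

\section{Proof of Lemma~\ref{lem:net}}
\label{app:net}

Choose $\omega\in(0,1/6)$ such that $h(3\omega)+3\omega\ln|B|\le\delta$. Let $S\subset V$ contain each
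variable independently with probability $\omega$. For $x\in B^V$ put
\[
m_{vi}(b)=\frac1\omega\sum_{u\in S}\sigma_{vi}(u)\one\{x_u=b\}.
\]
This estimate depends only on $(S,x_S)$. It has mean $\sigma_{vi}[x](b)$ and variance at most
$\theta/\omega$. By Markov's inequality, with probability at least $1/3$ we have both
\[
|S|\le3\omega N\qquad\text{and}\qquad
\sum_{v,i}\|m_{vi}-\sigma_{vi}[x]\|_1\le3K|B|N\sqrt{\theta/\omega}.
\]
In that case call $(S,x_S)$ a sketch of $x$. Every $x$ has a sketch, and the number of possible sketches is
at most $e^{(h(3\omega)+3\omega\ln|B|)N}\le e^{\delta N}$. For each sketch that occurs, put into $\mathcal X$
one configuration having it. If $x$ and $x'$ share a sketch, then
\[
\sum_{v,i}\|\sigma_{vi}[x]-\sigma_{vi}[x']\|_1\le6K|B|N\sqrt{\theta/\omega},
\]
which is at most $\delta N$ for small $\theta$. \qed

\section{Proof of Lemma~\ref{lem:coupling}}
\label{app:coupling}

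We first construct a coupling $Q$ of $\lambda$ and $\nu$ such that
\begin{equation}
\label{eq:coupling}
D(Q\|P^{\otimes k})\le2a_0^{-3}\Big[D(\lambda\|\alpha^{\otimes k})+D(\nu\|\alpha'^{\otimes k})\Big].
\end{equation}

For $k=1$, call the bracket $d$, and put $\Delta=\lambda\otimes\nu-\alpha\otimes\alpha'$. Pinsker's inequality
gives $\|\Delta\|_1^2\le2d$. If $\|\Delta\|_1\le a_0$, then $Q=P+\Delta$ is a coupling of $\lambda$ and $\nu$, and
\[
D(Q\|P)\le\sum\Delta^2/P\le2d/a_0 .
\]
Otherwise $d\ge a_0^2/2$, and $Q=\lambda\otimes\nu$ satisfies $D(Q\|P)\le\ln(1/a_0)\le2d/a_0^3$.

For general $k$ we couple one coordinate at a time, as in \cite{Marton}. Given the earlier pairs, draw
$(Y_j,X_j)$ from the coupling just constructed for the two conditional laws
$\lambda(\cdot|Y_1,\dots,Y_{j-1})$ and $\nu(\cdot|X_1,\dots,X_{j-1})$. Then $Y\sim\lambda$ and $X\sim\nu$. The
chain rule, applied to each of the three relative entropies, gives (\ref{eq:coupling}).

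Now write $G=g^{\otimes k}$. For $\lambda(y)>0$, Jensen's inequality gives
\[
\ln\sum_bG(b|y)\frac{\nu(b)}{\pi(b)}\ge
\sum_{b:\,Q(b|y)>0}Q(b|y)\ln\frac{G(b|y)\,\nu(b)}{Q(b|y)\,\pi(b)} .
\]
The average of the right-hand side over $y\sim\lambda$ is
\[
D(\nu\|\pi)+D(\lambda\|\alpha^{\otimes k})-D(Q\|P^{\otimes k})\ge-D(Q\|P^{\otimes k}).
\]
Together with (\ref{eq:coupling}), this proves the lemma. \qed

\end{document}
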